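# The Treewidth Exponent of Conjunctive Queries on Probabilistic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We assign a computable integer $\tau(q)$ to every Boolean combination $q$ of conjunctive queries. Self-joins, cycles and relations of any arity are allowed. On a tuple-independent structure of size $n$ and treewidth $w$, the probability of $q$ can be computed in time $2^{O(w^{\tau(q)})}n^{O(1)}$. If $\tau(q)\ge1$, it cannot be computed in time $2^{o(w^{\tau(q)})}n^{O(1)}$ unless the randomized Exponential Time Hypothesis fails. The case $\tau(q)=0$ is polynomial time on all structures, and every nonnegative integer occurs. Under that hypothesis, the Dalvi–Suciu dichotomy is therefore the first step of an infinite hierarchy, and the level of each query is decidable.

## 1 Problem Statement

We work over a fixed relational vocabulary. A *fact* is a ground atom. A *tuple-independent probabilistic structure* $(A,p)$ is a finite set $A$ of facts, each with a rational probability. It defines a random subset of $A$ in which the facts are present independently.

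A *query* is a Boolean combination of Boolean conjunctive queries without arithmetic predicates. For a fixed query $q$, the problem is:

**Evaluation.** Given $(A,p)$, compute the probability $p(q)$ that the random subset satisfies $q$.

We write $n$ for the bit length of the input. The *Gaifman graph* of $A$ joins two elements when they occur in a common fact, and $w$ denotes its treewidth. The *randomized Exponential Time Hypothesis* (rETH) says that, for some $\delta>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $O(2^{\delta N})$.

**Theorem 1.1 (Exponent Theorem).** *From any query $q$ one can compute an integer $\tau=\tau(q)\ge0$ such that:*

1. *Evaluation has a deterministic algorithm with running time $2^{O(w^\tau)}n^{O(1)}$. In particular, if $\tau=0$ it is in PTIME on all structures.*
2. *If $\tau\ge1$ and rETH holds, Evaluation has no algorithm with running time $2^{o(w^\tau)}n^{O(1)}$.*

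**Background and motivation.** There are two standard ways to make Evaluation tractable. The first restricts the query. Dalvi and Suciu showed that each conjunctive query [7], and then each union of conjunctive queries [8], is in PTIME or is #P-hard. Their theorem does not distinguish one hard query from another.

The second restricts the data. Amarilli, Bourhis and Senellart [2] showed that Evaluation is tractable on structures of bounded treewidth, even for MSO queries. In [3] they studied the limits of this approach, and raised the prospect of a condition on query and data that covers both kinds of tractability. Theorem 1.1 contains both kinds, and gives for each query the optimal dependence on treewidth. Exponential lower bounds were known for particular compilation methods [5]. Ours is conditional, but applies to all algorithms.

The closest earlier result concerns another problem. Cygan, Marx, Pilipczuk and Pilipczuk [6] proved tight bounds $2^{\Theta(w^\mu)}$ for hitting the *colorful* copies of a fixed graph, where $\mu$ is the largest size of a minimal separator of that graph. Without colors they obtained only partial results. Colorful patterns correspond to queries without self-joins. Our setting adds overlapping patterns, queries that are tractable in spite of large separators, and hard subproblems that cancel.

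We borrow the gluing algebra and its idempotents from Freedman, Lovász and Schrijver [10]. Discarding terms with zero Möbius coefficient, and using irreducible factors of probability polynomials, come from [8, 12]. Interpolation by parallel copies is standard [9].

### 1.1 Overview of Results

**States.** Consider the query $H_0=\varphi\wedge\psi$ of [7], where $\varphi=R(x),S(x,y)$ and $\psi=S(x',y'),T(y')$. The indicator of its negation is
$$[\neg\varphi]+[\neg\psi]-[\neg\varphi\wedge\neg\psi].$$
Each term is multiplicative over disjoint unions. Every query has a unique expansion of this kind for gluing along any finite set of elements. We call its terms the *states* of that set. Terms that cancel are not states, which takes the place of the erasers of [7].

**Locality.** We will prescribe states on many overlapping sets at once. Our main structural result, Theorem 2.3, says that the corresponding signed sum collapses to a single indicator function. It also says that consistency can be checked on sets of bounded size.

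**Inversions.** Under the third state of $H_0$, the pair $\{R(a),S(a,b)\}$ is forbidden, and its two facts meet only at $a$. The forbidden pair $\{S(a,b),T(b)\}$ links it to a fact that avoids $a$. This is an inversion in the sense of [7].

An *inversion of order $k$* is the same configuration with $a$ replaced by a set of $k$ elements, after states have been fixed on all its proper subsets. The exponent $\tau(q)$ is the largest order of an inversion. For example (Example 2.7):

| Query | $\tau$ |
|---|---|
| $R(x),S(x,y),T(y)$ | $1$ |
| $R(x,y),S(y,z),T(z,x)$ | $2$ |
| $\bigwedge_{i=1}^h E_i(z,x_i),E'_i(z',x_i)$, for $h\ge2$ | $h$ |

The hierarchy is thus infinite already for binary relations. Section 3 proves Theorem 1.1(1), and Section 4 proves Theorem 1.1(2). Neither proof uses the dichotomy of [7, 8].

## 2 An Expansion Formula for Queries

We assume that $q$ has no constants. They can be removed by splitting each relation according to the positions that hold constants [8], which changes the treewidth by $O(1)$.

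Let $v\ge1$ bound the number of variables of each conjunctive query in $q$. Facts with more than $v$ distinct elements never matter, and we ignore them. For a finite set $G$ of facts, put $F(G)=1$ if $G\not\models q$, and $F(G)=0$ otherwise.

### 2.1 States

A *gadget* over a finite set $D$ is a finite set of facts. Its elements outside $D$ are *private* and may be renamed. The product $G\cdot H$ is the union after the private elements have been renamed apart.

The *pieces* of a gadget are its connected components under sharing a private element. A fact inside $D$ is a piece by itself.

A *character* is a map $\sigma$ from gadgets to $\{0,1\}$ with $\sigma(\emptyset)=1$ and $\sigma(G\cdot H)=\sigma(G)\sigma(H)$. It *allows* $G$ if $\sigma(G)=1$, and *forbids* $G$ otherwise. Distinct characters of a monoid are linearly independent. We extend $F$ and all characters linearly to formal combinations of gadgets.

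**Lemma 2.1.** *There is a unique finite set $S(D)$ of characters, called states, with nonzero coefficients $c(\sigma)$, such that*
$$F(G)=\sum_{\sigma\in S(D)}c(\sigma)\sigma(G).\tag{1}$$
*The states are computable, and a state that allows $G$ allows its subsets. If $D\subseteq D'$, every state of $D'$ restricts to a state of $D$. For $\sigma\in S(D)$ and $G$ over $D'$,*
$$c(\sigma)\sigma(G)=\sum_{\chi\in S(D'),\ \chi|_D=\sigma}c(\chi)\chi(G).\tag{2}$$

*Proof.* Let $\rho(G)$ be the set of isomorphism types over $D$ of the one-piece subsets of $G$ with at most $v$ elements. It takes finitely many values, determines $F(G)$, and satisfies $\rho(G\cdot H)=\rho(G)\cup\rho(H)$. By Möbius inversion, $F$ is a computable combination of the characters $G\mapsto[\rho(G)\subseteq m]$. Collecting equal characters gives (1). Uniqueness follows from linear independence.

Now consider the states of $D$ together with the restrictions of the states of $D'$. For one of them, $\sigma$, choose a combination $e$ of gadgets over $D$ on which $\sigma$ is 1 and the others are 0. Expanding $F(e\cdot G)$ over $D$ and over $D'$ gives (2), with $c(\sigma)=0$ if $\sigma$ is not a state. That case contradicts linear independence over $D'$. ∎

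A *signed gadget* is a list of facts marked positive or negative. It stands for $\sum_N(-1)^{|N|}(P\cup N)$, where $P$ is the positive part and $N$ ranges over the sublists of the negative part.

Each $\sigma\in S(D)$ has a *selector* $e_\sigma$: a signed gadget on which $\sigma$ is 1 and all other states are 0. To build it, multiply one factor for each $\sigma'\ne\sigma$:

- If $\sigma$ allows a gadget that $\sigma'$ forbids, use that gadget.
- Otherwise, take a minimal gadget that $\sigma$ forbids and $\sigma'$ allows, and mark one of its facts negative.

### 2.2 Labelings

A *labeling* $s$ is a nonempty finite collection of states, called *labels*, on various finite sets. A *labeled structure* $(G,s)$ is *realizable* if some state of its set of elements allows $G$ and extends every label. By (2), adding isolated elements does not affect realizability.

Let $e_s$ attach a selector, with fresh private elements, for each label. By (1),
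$$F(G\cdot e_s)=\sum_{\chi\text{ realizing }(G,s)}c(\chi).\tag{3}$$

A *homomorphism* of labeled structures is a map of elements that is injective on each fact and on each labeled set. It must send facts to facts, and labels to restrictions of labels.

**Lemma 2.2.**

(a) *Let $\chi_1\in S(D_1)$ and $\chi_2\in S(D_2)$ have the same restriction $\sigma$ to $D_1\cap D_2$. The coefficients of their common extensions to $D_1\cup D_2$ sum to $c(\chi_1)c(\chi_2)/c(\sigma)$.*

(b) *If two realizable structures intersect in a set that carries the same label in both, their union is realizable.*

(c) *A labeled structure with a homomorphism to a realizable one is realizable.*

*Proof.* The sum in (a) is $F(e_{\chi_1}\cdot e_{\chi_2})$. Expand it over $D_1\cap D_2$. By (2), $\sigma(e_{\chi_i})=c(\chi_i)/c(\sigma)$, and the other states vanish on $e_{\chi_i}$. This proves (a). The sum is nonzero, so a common extension exists, which proves (b).

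For (c), apply (a) to two copies of a realizing state that share all elements but one. This clones an element. After enough cloning, any structure with a homomorphism to the original embeds in the result. ∎

Write $s(G)=1$ if $(G,s)$ is realizable, and $s(G)=0$ otherwise. Call $s$ realizable if $s(\emptyset)=1$. To *restrict* a labeled structure to a set $W$, keep the facts inside $W$ and restrict each label on a set $X$ to $X\cap W$.

**Theorem 2.3 (Locality Theorem).**

(a) *If $s$ is realizable, then $c(s):=F(e_s)$ is nonzero, and $F(G\cdot e_s)=c(s)\,s(G)$ for all $G$.*

(b) *A labeled structure is realizable if all its restrictions to at most $v$ elements are realizable.*

The proof is in the appendix. Together with (3), part (a) gives
$$c(s)\,s(G)=\sum_{s'}c(s')\,s'(G),\tag{4}$$
where $s'$ ranges over the realizable ways to add labels to $s$ on a given family of sets.

An *obstruction* of a realizable labeling $s$ is a minimal set $O$ of facts with $s(O)=0$. By Theorem 2.3(b), it has at most $v$ elements. If a set of facts is partitioned so that no obstruction meets two parts, then $s$ factors over the parts.

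**Lemma 2.4.** *Let $s\subseteq s'$ be realizable, and let $E=e_{s'}$. Then*
$$s'(G)=s(G\cdot E)/s(E).\tag{5}$$
*Suppose the facts of $G$ and $E$ are partitioned so that no obstruction of $s$ among them meets two parts. Then no obstruction of $s'$ in $G$ meets two parts.*

*Proof.* By (3), $F(G\cdot E\cdot e_s)=F(G\cdot E)$, which gives (5). The facts of $E$ are signed independently of one another, so the numerator and the denominator of (5) factor over the parts. Hence $s'$ factors over the parts on all subsets of $G$. ∎

### 2.3 Inversions

Let $C\subseteq B$. A *$(C,k)$-labeling of $B$* is a realizable labeling of exactly the sets $C\cup X$ with $X\subseteq B\setminus C$ and $|X|\le k$. The elements of $C$ play the role of constants.

Fix such a labeling $s$. The *pattern* of a fact is the fact up to renaming of the elements outside $B$. Join two patterns when they occur in a common obstruction of $s$. The connected components are the *classes* of $s$.

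A class is *anchored* if some element of $B\setminus C$, an *anchor*, occurs in all its patterns. Otherwise the class and its facts are *free*.

**Definition 2.5.** An *inversion of order $k\ge1$* consists of:

- disjoint sets $C$ and $X$, with $|C|\le v$ and $|X|=k$;
- a $(C,k-1)$-labeling $\partial$ of $D=C\cup X$;
- an obstruction of $\partial$ that lies in a free class and has at least two pieces over $D$.

The exponent $\tau(q)$ is the largest order of an inversion, or 0 if there is none.

**Proposition 2.6.** *The exponent is computable and is at most $v-1$. If all relations have arity at most two, it is at most $\max(2,v-2)$.*

*Proof.* In an obstruction of $\partial$ with several pieces, every piece contains all of $X$. Otherwise that piece lies over a labeled set, and Lemma 2.2(b) contradicts minimality. Hence $k\le v$.

If $k=v$, the elements of each fact of the obstruction are exactly $X$. The same holds for every obstruction containing such a fact, so the class is anchored. Thus $k\le v-1$.

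If the arity is at most two and $k\ge3$, each piece needs a private element, so $k\le v-2$.

There are finitely many choices of $C$, $X$, $\partial$, patterns and obstructions up to isomorphism, and all can be computed. ∎

**Example 2.7.** For $R(x),S(x,y),T(y)$, the only state of $\emptyset$ is $F$. The three sub-goals, read as facts, form an inversion with $X=\{x\}$.

For the other two queries in the table, let $O$ be the set of sub-goals and $C=\emptyset$. Take $X=\{x,y\}$ and $X=\{x_1,\dots,x_h\}$ respectively, and let $k=|X|$. Make $m$ copies of each element of $X$. On each of the $m^k$ transversals, place a copy of $O$ minus one fact, with fresh private elements. The result does not satisfy $q$, so some state of the $km$ copies allows it.

The restrictions of this state to proper subsets of transversals can be chosen in $2^{O(m^{k-1})}$ ways. Suppose every $(\emptyset,k-1)$-labeling of $X$ forbade some set $O-f$. Then each way would account for at most $(|O|-1)^{m^k}$ of the $|O|^{m^k}$ structures, which is impossible for large $m$.

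So $O$ is an obstruction of some labeling. It has two pieces, and no element of $X$ lies in all its facts. This is an inversion of order $k$. Proposition 2.6 gives the matching upper bounds for all three queries. □

## 3 The Algorithm

In this section $k=\tau(q)$ and $|C|\le v$. We first show that labels on larger sets have no effect on free facts. The algorithm then treats free facts by dynamic programming and anchored facts by recursion.

### 3.1 Free Facts

**Lemma 3.1.** *Let $s$ be a $(C,k)$-labeling of $B$, and let $\chi\in S(B)$ extend it. Then $\chi(G)=s(G)$ for every set $G$ of $s$-free facts.*

*Proof.* Add the labels $\chi|_{C\cup X}$ with $|X|>k$ one at a time, in order of size. The last labeling contains $\chi$. We show that no step changes the values on $s$-free facts.

Let a step lead from $s_1$ to $s_2$ by adding the label $\sigma$ on $D=C\cup X$. Let $\partial\subseteq s_1$ consist of the labels on the sets $C\cup X'$ with $X'\subsetneq X$.

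By induction, the obstructions in a free class of $s$ are obstructions of $s_1$. By Lemma 2.4, the class therefore lies within one class of $\partial$. That class has no anchor in $X$. Thus the facts of $G$ are $\partial$-free.

There is no inversion of order $|X|$, so every $\partial$-free obstruction has one piece. Hence $\partial$ is multiplicative over $D$ on gadgets made of $\partial$-free facts.

Put $E=e_{s_1}$, and let $E_f$ be its $\partial$-free part. By (5),
$$s_1(G)=\frac{\partial(G\cdot E)}{\partial(E)},\qquad s_2(G)=\frac{\partial(G\cdot E\cdot e_\sigma)}{\partial(E\cdot e_\sigma)}.$$
In both fractions, the anchored facts contribute a common factor to numerator and denominator. By multiplicativity, so does the free part of $e_\sigma$. Both fractions therefore equal $\partial(G\cdot E_f)/\partial(E_f)$. ∎

**Lemma 3.2.** *Let $s$ be a $(C,k)$-labeling of $B$. Let $C\subseteq B'\subseteq B$, and let $s'$ consist of the labels inside $B'$. A fact avoiding $B\setminus B'$ is $s$-free if and only if it is $s'$-free. On sets of such free facts, $s$ and $s'$ agree.*

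*Proof.* By Lemma 2.4, each class of $s$ lies within a class of $s'$. So an $s'$-anchored fact is $s$-anchored.

Now let $G$ consist of $s'$-free facts avoiding $B\setminus B'$, and let $\chi\in S(B)$ extend $s$. We have $\chi(G)\le s(G)\le s'(G)$. Lemma 3.1 for $B'$ gives equality throughout. So the obstructions in a free class of $s'$, renamed to avoid $B\setminus B'$, are obstructions of $s$. Their facts are therefore $s$-free. ∎

### 3.2 The Recurrence

If $k\ge1$, compute a rooted tree decomposition of width $O(w)$ in time $2^{O(w)}n^{O(1)}$ [13]. If $k=0$, use a single bag. A fact is *below* a node $u$ if some bag in the subtree of $u$ covers it. Write $s(G,p)$ for the expectation of $s$ on the random subset of $G$.

The procedure $\mathrm{Eval}(u,C,s,G)$ returns $s(G,p)$. Here $s$ is a $(C,k)$-labeling of $B=C\cup\mathrm{bag}(u)$. The set $G$ consists of facts below $u$, each of which contains all of $C$. By (3),
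$$1-p(q)=\sum_s c(s)\,\mathrm{Eval}(\mathrm{root},\emptyset,s,A).$$

The value $s(G,p)$ factors over the classes of $s$. On free facts, $s$ agrees with a state of $B$ by Lemma 3.1, so it also factors over their pieces. The procedure therefore multiplies factors of three kinds.

1. **Anchored classes.** Let $G_\kappa\ne\emptyset$ be the facts of $G$ in a class with anchor $a$. By (4), their factor is
$$\sum_{s''}\frac{c(s'')}{c(s)}\,\mathrm{Eval}(u,C\cup\{a\},s'',G_\kappa),$$
where $s''$ ranges over the $(C\cup\{a\},k)$-labelings of $B$ that restrict to $s$.

2. **Free facts inside $B$.** Each such fact $t$ contributes $1-p(t)+p(t)\,s(\{t\})$.

3. **Other free facts.** For a child $u'$, let $G'$ be the free facts of $G$ that are below $u'$ and not inside $B$. Let $s'$ consist of the labels inside $B'=C\cup(\mathrm{bag}(u)\cap\mathrm{bag}(u'))$. By Lemma 3.2 and (4), their factor is
$$s'(G',p)=\sum_{s''}\frac{c(s'')}{c(s')}\,\mathrm{Eval}(u',C,s'',G'),$$
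where $s''$ ranges over the $(C,k)$-labelings of $C\cup\mathrm{bag}(u')$ that contain $s'$.

*Proof of Theorem 1.1(1).* It remains to bound the running time. A *run* consists of an initial call, or a call made in step 1, together with all calls reached from it through step 3. Let $G_0$ be the first set of facts of the run. We claim that in step 3,
$$G'=\{t\in G_0: t\text{ is below }u',\text{ not inside }B',\text{ and }s'\text{-free}\}.$$
The inclusion $\subseteq$ follows from Lemma 3.2. Conversely, by the same lemma, a fact on the right is $s$-free. It is then free for the labels that $u$ shares with its parent, by Lemma 2.4. By induction along the run it belongs to $G$, and hence to $G'$.

So, within a run, the factor in step 3 depends only on $(u',s')$, and we compute it once. A labeling has $O(w^k)$ labels, each with boundedly many values. A run thus makes $2^{O(w^k)}n^{O(1)}$ calls, and starts at most that many new runs. Runs are nested to depth at most $v$, because $C$ grows and remains inside a fact.

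To compute $c(s)$, or $s(O)$ for a set $O$ with at most $v$ elements, expand $e_s$ into $2^{O(w^k)}$ ordinary structures and evaluate $q$ on each. This also yields the classes of $s$.

The numbers $c(s)$ are integers with $O(w^k)$ bits. Each returned value is a probability whose denominator divides the product of the input denominators. So all arithmetic is on numbers of polynomial length. ∎

## 4 Hard Queries

Fix an inversion $(C,X,\partial,O)$ of order $k$. Let $D=C\cup X$, and let $\Sigma$ be the set of states of $D$ that extend $\partial$.

For $m\ge1$, the *hub* is the set $C\cup(X\times[m])$. Each $I\in[m]^X$ selects a copy $D_I$ of $D$ in the hub, called a *site*. The hub has $O(m)$ elements and $m^k$ sites. We store one bit at each site, and then build gadgets that read these bits.

### 4.1 Independent Bits

Sites overlap, so a cyclic query can have matches that combine gadgets from several sites. The next lemma obtains independent bits in spite of this.

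**Lemma 4.1.** *Let $\beta$ and $V$ be gadgets over $D$. Suppose some state in $\Sigma$ allows $\beta\cdot V$, and another allows $\beta$ but forbids $V$. Then for every array $b:[m]^X\to\{0,1\}$, the hub has a state whose restriction to each $D_I$ lies in $\Sigma$, allows $\beta$, and allows $V$ exactly when $b(I)=1$.*

*Proof.* Add the labels $\partial$ to $\beta$. A *test* is a labeled gadget $H$ over $D$, with at most $v$ private elements, such that $\beta H$ is realizable and $\beta HV$ is not. The second state in the hypothesis, used as a label, is a test.

There are finitely many tests. Write $H'\le H$ if there is a homomorphism $\beta H'V\to\beta HV$ that fixes $D$. Choose $H$ minimal in this preorder.

Let $M$ have a copy of $\beta$ at every site, a copy of $V$ where $b=1$, and a copy of $H$ where $b=0$. It suffices to show that $M$ is realizable, since by Lemma 2.2(b) a state of $D$ that is realizable with $\beta H$ forbids $V$. Let $\pi:M\to\beta HV$ fold all copies together.

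Suppose $M$ is not realizable. Without its copies of $V$ it maps to $\beta H$, and so it is realizable. Add those copies one at a time. At some site $I$ with $b(I)=1$, a realizable structure $M'$ becomes unrealizable. By Theorem 2.3(b), this is already so on a set $W$ of at most $v$ elements.

The restriction $H'$ of $M'$ to $W$, viewed over $D_I$, is a test. Indeed, $\beta H'$ maps to $M'$, and $\beta H'V$ contains the unrealizable restriction. Moreover $\beta H'V$ maps to $M$, sending $D$ to $D_I$. Composing with $\pi$ gives $H'\le H$. By minimality $H\le H'$, so there is a homomorphism $g:\beta HV\to M$ that sends $D$ to $D_I$.

Some power $(\pi g)^j$ is idempotent. Let $R$ be its image, which is unrealizable by Lemma 2.2(c). Put $g'=g(\pi g)^{j-1}$. Then $\pi g'$ is the identity on $R$.

Consider a piece $P$ of $R$, where labels as well as facts connect private elements. The map $g'$ sends its private elements to private elements of $M$. So it sends $P$ into a single copy of $\beta$, $V$ or $H$, and $P$ is a part of that gadget.

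If the copy is a copy of $H$, its site $J$ differs from $I$. The elements of $P$ in $D$ are sent into $D_I\cap D_J$. Hence $P$ lies over a set labeled by $\partial$, and is realizable together with that label.

Thus $R$ is contained in the union of $\beta V$ with pieces of this last kind. That union is realizable by Lemma 2.2(b), a contradiction. ∎

### 4.2 Reading a Bit

For a gadget $Q$ and a labeling $s$, the *$s$-components* of $Q$ are the connected components of the hypergraph of obstructions contained in $Q$.

**Lemma 4.2.** *There are a gadget $Q$ over $D$ and a fact $t^*\in Q$ with the following properties, where $Y$ is the set of elements of $t^*$ outside $C$.*

(i) *In the Gaifman graph of $Q$ with $C$ deleted, $X$ and $Y$ are at distance more than $v$.*

(ii) *The $\partial$-component of $t^*$ is not contained in one piece of $Q$.*

*Proof.* Fix $t\in O$. For each element $a\notin C$ of $t$, a chain of intersecting obstructions leads from $t$ to a fact $t_a$ that avoids $a$. If $a$ is private, take $t_a$ in another piece of $O$. If $a\in X$, use the freeness of the class, and rename each obstruction along a path of patterns so that it meets the previous one. Let $Q_0$ be the union of $O$ and these chains, with the labels $\partial$.

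Form a long sequence consisting of $(O,\partial)$ followed by copies of $Q_0$. All members share $C$. Glue consecutive members along the elements of corresponding facts, using in turn $t,t_{a_1},t,t_{a_2},\dots$, where $a_i$ cycles through the elements of $t$ outside $C$. Each element outside $C$ then belongs to boundedly many consecutive members. Let $t^*$ be the last copy of $t$.

The sequence folds onto $Q_0$. By Lemma 2.2(c), its labeling $\Lambda$ is realizable, and the obstructions in each member are obstructions of $\Lambda$. So $t^*$ and $O$ lie in one $\Lambda$-component.

Let $Q$ consist of the facts of the sequence and of $e_\Lambda$. By Lemma 2.4, $t^*$ and $O$ lie in one $\partial$-component of $Q$. The only private elements of $O$ used elsewhere are those of $t$, so the pieces of $O$ remain in different pieces. This gives (ii). Each selector is attached within one member, so (i) holds when the sequence is long enough. ∎

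We use the following case of the Ramsey theorem for ordered structures [1, 14]. For every $k$-dimensional 0/1 array $b$ and every number of colors, there is a 0/1 array $b'$ with this property: every coloring of the cells of $b'$ has a subarray equal to $b$ on which the color depends only on the entry.

For $\sigma\in\Sigma$, regard $\sigma(Q,p)$ as a multilinear polynomial in the probabilities. Let $f_\sigma$ be its value at $p(t^*)=1$ divided by its value at $p(t^*)=0$.

**Lemma 4.3.** *There are $\sigma_0,\sigma_1\in\Sigma$ with $f_{\sigma_0}\ne f_{\sigma_1}$ such that, for all $m$ and $b$, the labeling that puts $\sigma_{b(I)}$ on each site $D_I$ is realizable.*

*Proof.* Call a subset of $Q$ *robust* if it is an obstruction of every $\sigma\in\Sigma$. Let $T$ consist of $t^*$ and the facts connected to it by robust sets. Obstructions of a state have one piece, so $T$ lies in one piece.

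Some $\sigma\in\Sigma$ has a non-robust obstruction $U\subseteq Q$ that meets $T$. Otherwise all these states would factor between $T$ and $Q\setminus T$, with the same factor on $T$. By (4), so would $\partial$, contradicting Lemma 4.2(ii).

Let $\Sigma^+$ be the set of states in $\Sigma$ for which $U$ is an obstruction. Let $U^-$ be the product of the gadgets $U-t$ over $t\in U$. Then $\sigma\in\Sigma^+$ exactly when $\sigma$ allows $U^-$ and forbids $U$. Apply Lemma 4.1 as follows:

- If some state in $\Sigma$ allows $U$, take $\beta=U^-$ and $V=U$.
- Otherwise take $\beta=\emptyset$ and $V=U^-$.

In either case, membership in $\Sigma^+$ can be prescribed arbitrarily at the sites.

Color each site by its state. By the Ramsey theorem, every array is realized by some pair of states of which exactly one lies in $\Sigma^+$. There are finitely many pairs, and finitely many arrays always embed in a common array. So one pair $(\sigma_0,\sigma_1)$ realizes all arrays.

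The polynomial $\sigma(Q,p)$ is the product of the polynomials of the $\sigma$-components. Each of these is 1 or is irreducible: factors of a multilinear polynomial have disjoint variables, and no obstruction can meet two factors.

Write the polynomial of the component of $t^*$ as $\phi_0+p(t^*)\phi_1$. Then $f_\sigma=1+\phi_1/\phi_0$, the fraction is in lowest terms, and $\phi_0$ has constant term 1. So $f_\sigma$ determines the obstructions in that component. These include $U$ for exactly one of $\sigma_0,\sigma_1$. ∎

Fix rational probabilities in $(0,1)$ on $Q-t^*$ at which $f_{\sigma_0}\ne f_{\sigma_1}$. Let $\gamma$ be the label of $\partial$ on $C$. From now on, $\sigma\in S(D)$ and $\eta\in S(C\cup Y)$ range over the states that extend $\gamma$. Put $\omega(\eta)=c(\eta)/c(\gamma)$.

An obstruction of a state of $D\cup Y$ has one piece and at most $v$ elements. By Lemma 4.2(i), no such obstruction in $Q$ meets both $X$ and $Y$. So the expectation of such a state on $Q-t^*$ depends only on its restrictions $\sigma$ and $\eta$. Call it $M(\sigma,\eta)$. It is positive, because the empty set is allowed.

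By (2) and Lemma 2.2(a),
$$\sigma(Q,p)=\sum_\eta\omega(\eta)\,M(\sigma,\eta)\,\bigl(1-p(t^*)+p(t^*)\,\eta(\{t^*\})\bigr).$$
Since $f_{\sigma_0}\ne f_{\sigma_1}$, the ratio $M(\sigma_1,\eta)/M(\sigma_0,\eta)$ is not constant in $\eta$.

### 4.3 The Reduction

A *probe* for a finite set is a product of gadgets on which its states are linearly independent. Every occurrence of a fact in the product gets its own probability variable. The states then give linearly independent multilinear polynomials with constant term 1. Repeated facts cause no difficulty, since a union of independent random sets of this kind is again tuple-independent.

Let $P$ be a probe for $D$, and $P'$ a probe for $C\cup Y$. Factor each polynomial $\eta(P',p')$ into irreducibles with constant term 1, and let $a_\eta$ be its exponent vector. These are distinct 0/1 vectors, so each is a vertex of their convex hull.

The graph of a polytope is connected. Hence the ratio $M(\sigma_1,\eta)/M(\sigma_0,\eta)$ differs at the ends $\eta_0,\eta_1$ of some edge. Put
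$$r(\sigma)=M(\sigma,\eta_1)/M(\sigma,\eta_0),\qquad r_0=r(\sigma_0),\qquad r_1=r(\sigma_1).$$
Then $r_0$ and $r_1$ are positive and distinct.

*Proof of Theorem 1.1(2).* Let $k=\tau(q)$. We reduce from 2-colorability of 3-uniform hypergraphs with $N$ vertices. By sparsification [11] and the standard linear-size reductions from 3SAT, rETH excludes a randomized $2^{o(N)}$ algorithm for this problem. Take $m=\lceil N^{1/k}\rceil$, and identify the vertices with distinct sites.

*Constraints.* A *constraint* consists of sites $I_1,\dots,I_j$ and a number $\lambda$. Its value on a labeling $s$ of the sites is
$$\Bigl(\lambda-\prod_i r(s_{I_i})\Bigr)\prod_i M(s_{I_i},\eta_0).$$
For each vertex, use one unary constraint for every value $\lambda\notin\{r_0,r_1\}$ of $r$. For each hyperedge, use two ternary constraints, with $\lambda=r_0^3$ and $\lambda=r_1^3$.

Give each vertex $I$ its own variables $p_I$, and define
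$$Z=\sum_s c(s)\prod_I s_I(P,p_I)\prod_{\text{constraints}}(\text{value on }s).$$
The sum is over the realizable labelings of the $N$ sites by states extending $\gamma$.

A nonzero term gives a proper 2-coloring with colors $r_0,r_1$. Conversely, by Lemma 4.3, a proper coloring gives a nonzero term. The products $\prod_I s_I(P,p_I)$ are linearly independent. So $Z$ is a nonzero polynomial exactly when the hypergraph is 2-colorable.

The degree of $Z$ is $O(N)$. By the Schwartz–Zippel lemma, it suffices to evaluate $Z$ at a random rational point with coordinates in $(0,1)$.

*Evaluating $Z$.* Attach $e_\gamma$ to $C$. It expands into a bounded number of deterministic gadgets. Attach $(P,p_I)$ at each vertex $I$. For each constraint, add:

- a fresh copy of $Y$;
- one copy of $Q-t^*$ between each of its sites and this copy of $Y$;
- $h_\lambda$ copies of $(P',p')$ on $C\cup Y$.

By (1), (2) and Lemma 2.2(a), the expectation of $F$ is given by the formula for $Z$, with the value of each constraint replaced by
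$$\sum_\eta\omega(\eta)\,\eta(P',p')^{h_\lambda}\prod_iM(s_{I_i},\eta).$$

Expand these sums. For each $\lambda$, let $n_\lambda$ be the sum of the vectors $a_\eta$ chosen at the constraints with that $\lambda$. Group the terms by the tuple $(n_\lambda)_\lambda$. There are boundedly many $\lambda$, and hence polynomially many groups.

Different vectors $n_\lambda$ give different products of irreducibles. These products have polynomial degree and boundedly many variables. A grid search therefore finds, in polynomial time, probabilities $p'$ at which their values are distinct. Varying the $h_\lambda$ gives a tensor product of nonsingular Vandermonde systems, from which we recover the sum of each group.

Keep the groups in which, for every $\lambda$, the average of the chosen vectors lies on the edge from $a_{\eta_0}$ to $a_{\eta_1}$. An edge is a face, so these are exactly the terms that use only $\eta_0$ and $\eta_1$. In these groups $n_\lambda$ determines how often each is used. Weight each use of $\eta_0$ by $\lambda/\omega(\eta_0)$, and each use of $\eta_1$ by $-1/\omega(\eta_1)$. The total is $Z$.

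*Treewidth.* We made polynomially many calls to Evaluation, on inputs of polynomial size. Each input has a tree decomposition whose bags consist of the hub and $O(1)$ further elements. So $w=O(N^{1/k})$. An algorithm with running time $2^{o(w^k)}n^{O(1)}$ would decide 2-colorability in randomized time $2^{o(N)}$. ∎

The reduction runs in polynomial time and has one-sided error. This gives:

**Corollary 4.4.** *Unless NP = RP, a query is in PTIME if and only if it has no inversion of any order.*

## 5 Conclusions

Under rETH, the cost of evaluating a Boolean combination of conjunctive queries depends on treewidth as $2^{\Theta(w^\tau)}$, for a computable integer $\tau$. No other growth rate occurs, and one algorithm attains the right rate for every query.

Several questions remain. Our reduction uses randomness only to test that $Z$ is nonzero, and removing that step would give the theorem under the deterministic ETH. We have not determined the constant in the exponent, or the complexity of computing $\tau(q)$. Queries with negated sub-goals or arithmetic predicates are not covered.

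## Appendix A. Proof of Theorem 2.3

We need to glue structures along a family of sets without gluing them along the union of those sets. We therefore prove the theorem for more general objects, and then show that these have the same states as ordinary structures.

### A.1 Complexes

A *complex* is a finite poset of *cells* with a least element. The cells below any cell, its *faces*, must form the lattice of subsets of a set of at most $v$ vertices. Different cells may have the same vertices. A cell may carry facts whose set of elements is its set of vertices.

Let $\Delta(D)$ be the complex of all subsets of $D$ of size at most $v$. For a structure $G$, let $\Delta(G)$ be this complex on its elements, carrying its facts.

A *match* of a conjunctive query in a complex consists of:

- a tree decomposition of the query in which each sub-goal has its own leaf, whose bag is the set of its variables;
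- a map $h$ from variables to vertices;
- for each node, a cell whose vertex set is the image of its bag.

Adjacent nodes must have the same face on the image of their common variables. The cell of each sub-goal must carry its image. This notion is related to the treeifications of [4].

Contracting adjacent inner nodes with nested bags preserves a match, so finitely many decompositions suffice. Define $F$ on complexes by declaring a conjunctive query true when it has a match. Then $F(\Delta(G))=F(G)$.

**Lemma A.1.** *If a complex contains $\Delta(D_1)\cup\Delta(D_2)$, then adding the remaining cells of $\Delta(D_1\cup D_2)$ as new cells does not change $F$.*

*Proof.* In a match, merge adjacent nodes whose common face is new. Then split each node placed on a new cell into two adjacent nodes. One holds the variables mapped into $D_1$, and the other holds those mapped into $D_2$. Each neighbor meets the node in a cell of $\Delta(D_1)$ or of $\Delta(D_2)$, and is attached to the corresponding half. The resulting match uses no new cell. ∎

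Let $K$ be a complex without facts. A *gadget over $K$* is a complex containing $K$. Products glue along $K$ and unite the facts.

Cutting a match at every edge whose common face lies in $K$ leaves *fragments*. The type of a fragment records the decomposition, the subtree, and the cell and assignment at each cut edge. Let $\rho(G)$ be the set of types of fragments that can be placed in $G$, whether or not they extend to a match. It takes finitely many values, determines $F(G)$, and satisfies $\rho(G\cdot H)=\rho(G)\cup\rho(H)$.

The proof of Lemma 2.1 now gives states of $K$, each of the form $[\rho(G)\subseteq m]$. It also gives equation (2) for subcomplexes $K_0\subseteq K$. In this appendix, a selector is any combination of gadgets that is 1 on the given state and 0 on the others.

For a state $t$ of $K_0$ and a gadget $G$ over $K$,
$$t(G)=1\iff s(G)=1\text{ for some state }s\text{ of }K\text{ extending }t.\tag{6}$$
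The forward direction is immediate from (2). If $t(G)=0$, then $t(G\cdot H)=0$ for every $H$ over $K$. By (2) and linear independence, every extension then has $s(G)=0$.

### A.2 Gluing States

**Lemma A.2.** *Let $K=K_1\cup K_2$ and $K_0=K_1\cap K_2$. Let $s_1$ and $s_2$ be states of $K_1$ and $K_2$ with the same restriction $t$ to $K_0$. They have exactly one common extension to $K$, and its coefficient is $c(s_1)c(s_2)/c(t)$.*

*Proof.* As in Lemma 2.2(a), the coefficients of the common extensions sum to the stated number. So at least one exists.

Let $S_i$ be the set of states of $K_i$ that extend $t$. By (2), the number of states of $K$ extending $t$ is the rank of the bilinear form $(G,H)\mapsto t(G\cdot H)$ on gadgets over $K$. It suffices to bound this rank by $|S_1||S_2|$.

For a gadget $P$ over $K_1$, let $x(P)=(s(P))_{s\in S_1}$. These vectors span $\mathbb R^{S_1}$. Glue $P$ to $G$ along $K_1$, and view the result $P\circ G$ over $K_2$. For $u\in S_2$, expanding $F(P\circ G\circ e_u)$ in two ways gives
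$$c(u)\,u(P\circ G)=\sum_{s\in S_1}c(s)\,s(P)\,s(G\circ e_u).$$
So $G$ acts by a matrix $M_G:\mathbb R^{S_1}\to\mathbb R^{S_2}$. In the same way, $H$ acts by a matrix $N_H$ in the opposite direction. Put $T=N_HM_G$.

Let $L_j(P,P')$ be the chain of blocks $P,G,H,\dots,G,H,P'$, with $j$ copies each of $G$ and $H$. Consecutive blocks are glued alternately along $K_1$ and $K_2$, and all blocks share $K_0$. By (2),
$$t(L_j(P,P'))=\sum_{s\in S_1}\frac{c(s)}{c(t)}\,\bigl(T^jx(P)\bigr)_s\,s(P').$$

Now compute $\rho$ over $K_0$. A cell outside $K_0$ lies in at most two blocks, which are consecutive. So a fragment occupies boundedly many consecutive blocks.

A fragment that avoids the two end blocks folds to a fragment of $G\cdot H$. Conversely, a fragment of $G\cdot H$ lifts to the middle of a long chain. To lift it, traverse its tree, and whenever it passes between $G$ and $H$ through a cell of $K_i\setminus K_0$, move to the block glued along $K_i$. Hence, for all large $j$,
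$$\rho(L_j(P,P'))=\alpha(P)\cup\rho(G\cdot H)\cup\alpha'(P'),$$
where $\alpha$ and $\alpha'$ do not depend on $j$. For $P=P'=K_1$, the right side is just $\rho(G\cdot H)$.

Since $t$ has the form $[\rho\subseteq m]$, the value $t(L_j(P,P'))$ is the product of $t(G\cdot H)$, a function of $P$, and a function of $P'$. It follows that $T^j=T^{j+1}$, and that $T^j$ has rank $t(G\cdot H)\in\{0,1\}$. The eigenvalues of $T$ therefore lie in $\{0,1\}$, and
$$t(G\cdot H)=\operatorname{tr}(N_HM_G).$$
This bilinear form has rank at most $|S_1||S_2|$. ∎

By induction on the number of cells, the states of any complex correspond bijectively to the compatible families of states of its cells.

### A.3 Locality

For now, let a label on $X$ be a state of $\Delta(X)$, and define realizability using states of $\Delta(D)$. Lemma 2.2(b) holds for these labels, by Lemmas A.1 and A.2 and equation (6).

Consider a labeled structure $(G,s)$, and let $K$ be the union of the complexes $\Delta(X)$ of its labeled sets. If two labels disagree on a cell, the structure is unrealizable on at most $v$ elements.

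Otherwise, by Lemma A.2, the labels define a unique state $\hat s$ of $K$. By (2), the sum (3) equals $c(\hat s)\,\hat s(\Delta(G))$. By (6), $\hat s(\Delta(G))=1$ exactly when $(G,s)$ is realizable. This is Theorem 2.3(a).

If $\hat s(\Delta(G))=0$, a single fragment is responsible. It uses a set $W$ of at most $v$ vertices. The restriction of $\hat s$ to $K\cap\Delta(W)$ then forbids the restriction of $\Delta(G)$ to $W$. This is Theorem 2.3(b).

### A.4 Ordinary Gadgets Suffice

By Lemma A.1, each state of $\Delta(D)$ induces a character on ordinary gadgets over $D$, compatibly with restriction. If these characters are distinct, the uniqueness in Lemma 2.1 identifies them with the states of $D$, with the same coefficients. Distinct states of $\Delta(D)$ differ on some cell. So the case $j=0$ of the next lemma completes the proof of Theorem 2.3.

An *ordinary labeled gadget* $(G,s)$ stands for $\Delta(G)$ with a selector attached for each label. By Lemma A.1, gluing two such gadgets along a set gives, up to equivalence, another one.

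**Lemma A.3.** *For $0\le j\le v+1$ and $|Z|\le v$, the ordinary gadgets with labels only on sets of size less than $j$ span all functions on the states of $\Delta(Z)$.*

*Proof.* We use downward induction on $j$. For $j=v+1$, label $Z$ itself.

Assume the claim for $j+1$. It suffices to prove it for $j$ when $|Z|=j$, because every label of size $j$ can then be substituted. The span is an algebra containing 1, so it suffices to separate two distinct states $\sigma,\sigma'$ of $\Delta(Z)$. We may assume that they agree on all proper subsets of $Z$.

Let $\mathcal G_Z$ consist of the ordinary gadgets with labels of size at most $j$ and no label on $Z$.

*Step 1: $\mathcal G_Z$ separates $\sigma$ and $\sigma'$.* Suppose it does not. Let $Z'\supseteq Z$ have at most $v$ elements, and consider gadgets of the same kind over $Z'$. By the induction hypothesis they separate the extensions of $\sigma$ to $\Delta(Z')$, since a label on $Z$ is a constant factor on those extensions. The same holds for $\sigma'$.

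By (2) and the linear independence of multiplicative functions, each extension of $\sigma$ has a unique *partner*: an extension of $\sigma'$ with the same values on these gadgets. Partners allow the same facts. By the induction hypothesis, they agree on every face that does not contain $Z$. By uniqueness, their restrictions to a face containing $Z$ are partners.

Let $\sigma$ allow a complex $H$ over $\Delta(Z)$. By (6), $\sigma$ extends to a compatible family on the cells of $H$ that allows all its facts. On each cell above $Z$, replace the state by its partner. The new family is compatible, allows all the facts, and extends $\sigma'$. So $\sigma'$ allows $H$. By symmetry $\sigma=\sigma'$, a contradiction.

If $j=0$, the gadgets in $\mathcal G_Z$ have no labels, and we are done. Assume $j\ge1$. By Step 1, $\mathcal G_Z$ spans all functions on the states of $\Delta(Z)$, for every set $Z$ of size $j$.

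*Step 2: move the labels of size $j$ away from $Z$.* Start with a separating gadget in $\mathcal G_Z$. Replace each label on a $j$-set $Z^1$ by a combination of gadgets from $\mathcal G_{Z^1}$, attached at $Z^1$. Keep one term that still separates. Repeat this for $2^v$ rounds.

The result is a tree of ordinary gadgets whose labels of size $j$ occur only in the last layer. Along a branch, the attachment sets $Z^1,Z^2,\dots$ are distinct, because each contains an element that was private in the preceding round.

Sum over all labels on the proper subsets of $Z$ and of the attachment sets, and again keep a separating term $U$. By Section A.3 and Lemma A.2, each of $\sigma(U)$ and $\sigma'(U)$ is 0 or one and the same nonzero number, according to realizability. Say that $U$ is realizable with $\sigma$ but not with $\sigma'$. The failure is witnessed on a set $W$ of at most $v$ elements.

*Step 3: discard those labels.* On each branch, remove everything attached at the first attachment set $Z^i$ that is not contained in $W$. Keep the labels on the proper subsets of $Z^i$. Every branch that reaches the last layer is cut, since $W$ has fewer than $2^v$ subsets of size $j$. So the remaining gadget $U_0$ has no label of size $j$. It is realizable with $\sigma$.

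Restricted to $W$, each removed part is realizable and meets the rest in the labeled set $Z^i\cap W$. If $U_0$ were realizable with $\sigma'$, Lemma 2.2(b) would let us restore these restricted parts, contradicting the choice of $W$. Hence $U_0$ separates $\sigma$ and $\sigma'$. ∎
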